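\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\dmin}{\delta^{\min}_{s,d}}
\newcommand{\smin}{s^{\min}_d}

\begin{document}

\title{Support-Size Limits of Range-Restricted\\ Local Privacy on Integer Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Support-constrained randomized response on the integer line needs about $H/\delta$ possible reports per input to give $(\varepsilon,\delta)$ privacy between inputs at distance at most $H$. We ask how few reports any finite-radius channel needs. On $\Z^d$, with the range measured in the maximum norm, the answer lies between $1+(1-\delta)d$ and $(1-\delta)d+6d^{2/3}$ for every $\varepsilon\geq0$, $H\geq1$, and $\delta\in(0,1)$. The converse uses only support leakage. The matching channel is explicit and selects shifted grids according to a block design. With $s$ reports, a defect below one is impossible if $s(s-1)<d$ and possible if $s(s+1)\geq2(d+1)$. On the line, two reports always suffice, and we determine the least radius for every $s\geq2$ to within $H/2$. The order $H/\delta$ returns when the range is measured in the $\ell_1$ norm: for $\varepsilon=0$ and $\delta<1/3$, the least support size is then $\Theta(\min\{H/\delta,d\})$.
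\end{abstract}

\section{Introduction}

A locally private channel replaces each user's value by a random report. When the values are counts or location bins, it is natural to allow only a few reports per input, all close to that input. A report that is possible under one input and impossible under another then reveals which of the two was used, and approximate privacy must pay for this from its $\delta$ budget.

Zamani, Sadeghi, and Skoglund~\cite{zss} call this charge support leakage. They solve the design problem for randomized response on a window of the integer line, with privacy required for inputs at distance at most $H$. Their converse on sparsity states that, for small $\delta$, such a channel has at least $1+H/\delta-e^\varepsilon$ possible reports per input. That bound concerns one family of channels. We study all channels of finite radius, on the line and on $\Z^d$. For this class the support size is governed by the dimension.

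The first contribution is a converse. If inputs at distance one in the maximum norm are protected, then some input has at least $1+(1-\delta)d$ possible reports. The bound holds for every $\varepsilon$, and bounded expected distortion can replace the finite radius.

The second and main contribution is an explicit channel with at most $(1-\delta)d+6d^{2/3}$ reports per input, for every range $H$ and already at $\varepsilon=0$. For fixed $\delta$, the least support size is therefore asymptotic to $(1-\delta)d$. In the inverse direction, the best defect with $s\leq d$ reports is $1-(1+o(1))s/d$ whenever $s/\sqrt d\to\infty$. The restriction on $s$ cannot be dropped: the defect first falls below one at a support size between about $\sqrt d$ and $\sqrt{2d}$.

The third contribution locates the order $H/\delta$ within this picture. On the line it can be replaced by two. For fixed $\varepsilon>0$ and $s\geq2$ reports, the least radius grows as $\frac{s}{s-1}\frac H\varepsilon\ln\frac1\delta$ when $\delta\downarrow0$. If instead the range is measured in the $\ell_1$ norm, $\varepsilon=0$, and $\delta<1/3$, then every finite-radius channel in dimension $d\geq H/\delta$ needs order $H/\delta$ reports.

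The next sections review earlier work, fix the model, and state the converse, the design, and the results on the order $H/\delta$. Numerical values and limitations follow. All proofs are collected in the appendix.

\section{Related Work and Positioning}

The split of the privacy defect into support leakage and overlap excess is developed in~\cite{zss,zdss,zsskernel}. Those papers and the sequel~\cite{zsslearn} calibrate kernels on prescribed supports, such as metric balls. It is also known that truncated Laplace and geometric noise have radius of order $(H/\varepsilon)\ln(1/\delta)$~\cite{geng,desfontaines}, and matching bounds for additive noise appear in~\cite{awan}. Our line result uses that noise and the usual iteration of the privacy inequality. Its new part is the price of limiting the number of reports.

The closest work in higher dimension concerns rounding. There are partitions of $\mathbb R^d$ into cells of bounded diameter such that each small ball meets at most $d+1$ cells, and $d+1$ is optimal~\cite{hoza,vanderwoude}. Canonne, Su, and Vadhan~\cite{csv} add noise and then round with such a partition, which reduces the random bits needed for $d$ counting queries. With bounded noise their method gives $d+1$ reports, and we do not claim that bound as new. They also prove a $\log_2d-O(1)$ lower bound on random bits for $\varepsilon\leq1/d$ and $\delta\leq1/(6d^2)$. Later mechanisms use shifted grids and multi-scale partitions~\cite{ghentiyala,kalinin,gkkm}.

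For support size, applying the partition bound to the most likely report of each input gives $s\geq\min\{d+1,1/\delta\}$. At a fixed $\delta$ this leaves a gap between a constant and $d+1$. We close that gap to first order, and we know of no earlier bound that does so. Our converse adapts an idea used by Chase, Moran, and Yehudayoff to limit global stability~\cite{cmy}: topology forces many outputs to tie for the largest weight. See~\cite{dixon} for related list-size bounds. We apply the idea to the indicators of the supports, which removes all dependence on $\varepsilon$.

The set systems in our channels come from the theory of quorum systems. Projective planes were used there by Maekawa~\cite{maekawa}, and the square-root barrier for load is due to Naor and Wool~\cite{naor}. The triangular system goes back to Lov\'asz~\cite{lovasz}; see also~\cite{peleg}. A quorum system has a fixed ground set, whereas the reports available to a finite-radius channel change with the input. The new step is to carry a design across the lattice at a lower-order cost in support size. Block designs also appear in pure local privacy, in the different role of transition matrices on a finite alphabet~\cite{paterson}.

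\section{Sparse Channels and Support Leakage}

Let $M(\cdot\mid x)$ be a channel from $\Z^d$ to $\Z^d$ with supports $S(x)$. It is \emph{$s$-sparse} if $|S(x)|\leq s$ for all $x$. It has \emph{radius $t$} if $\|y-x\|_\infty\leq t$ for all $x$ and all $y\in S(x)$. Throughout, $d,s,H$ are positive integers, $t$ is a nonnegative integer, and $\varepsilon\geq0$. As in~\cite{zss}, the ordered defect is
\begin{equation}
\Delta_\varepsilon^M(x,x')=\sum_y\pos{M(y\mid x)-e^\varepsilon M(y\mid x')}.
\end{equation}
It equals the largest value of $M(E\mid x)-e^\varepsilon M(E\mid x')$ over events $E$, so post-processing cannot increase it. The protected relation is
\begin{equation}
\mathcal R_H=\{(x,x'):1\leq\|x-x'\|_\infty\leq H\}.
\end{equation}
The \emph{defect} of $M$ is the supremum of $\Delta_\varepsilon^M$ over this relation. For $d=1$ this is the guarantee of~\cite{zss}.

The ordered defect lies between support leakage and total variation:
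\begin{equation}
\begin{aligned}
M(S(x)\setminus S(x')\mid x)&\leq\Delta_\varepsilon^M(x,x')\leq\Delta_0^M(x,x'),\\
\Delta_0^M(x,x')&=1-\sum_y\min\{M(y\mid x),M(y\mid x')\}.
\end{aligned}
\label{eq:sandwich}
\end{equation}
In Sections~\ref{sec:converse} and~\ref{sec:design}, the converses bound the leakage and the constructions bound the total variation. Those results therefore hold for all $\varepsilon$ at once.

The \emph{privacy floor} $\dmin(\varepsilon,H)$ is the infimum of the defect over all $s$-sparse channels of finite radius. For $\delta\in(0,1)$, the \emph{least support size} $\smin(\varepsilon,\delta,H)$ is the smallest $s$ for which one such channel has defect at most $\delta$. We omit the arguments when a statement holds for all their values.

Translation invariance is expensive in this model. Suppose that $S(x)=x+S$ and that the defect is at most $\delta$. Each point of $S$ lies in $S+v$ for exactly $|S|-1$ nonzero vectors $v$. Summing $M(S+v\mid0)\geq1-\delta$ over the protected shifts gives
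\begin{equation}
|S|\geq1+(1-\delta)\bigl((2H+1)^d-1\bigr).
\label{eq:additive}
\end{equation}

\section{A Converse for All Sparse Channels}\label{sec:converse}

The converse starts from a small set of neighboring inputs on which no report is much more common than average. Call $x_0,\ldots,x_k\in\Z^k$ a \emph{chain} if the differences $x_j-x_{j-1}$ are the $k$ standard basis vectors in some order. Distinct points of a chain satisfy $\|x_i-x_j\|_\infty=1$ and $\|x_i-x_j\|_1=|i-j|$.

\begin{proposition}\label{prop:chain}
Let $k,n\geq1$. Assign to each $x\in\{0,\ldots,n\}^k$ a set $T(x)$ with $1\leq|T(x)|\leq s$, so that $T(x)\cap T(x')=\emptyset$ whenever $\|x-x'\|_\infty=n$. Then there are a chain $x_0,\ldots,x_k$ in the box and a probability vector $(w_0,\ldots,w_k)$ such that, for every $y$,
\begin{equation}
a(y):=\sum_{j:\,y\in T(x_j)}w_j\leq\frac{s}{k+1}.
\label{eq:balanced}
\end{equation}
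\end{proposition}

See Appendix~\ref{pf:chain} for the proof.

Small leakage means that a typical report of one chain point is possible at most of the others. Comparing this with~\eqref{eq:balanced} gives the converse. We allow the channel to exceed its radius with probability $\beta$.

\begin{theorem}\label{thm:converse}
Let $M$ be an $s$-sparse channel on $\Z^d$ whose support leakage is at most $\delta$ on $\mathcal R_1$. Suppose that, for some $t$ and some $\beta<1$, every input $x$ has $M(\{y:\|y-x\|_\infty>t\}\mid x)\leq\beta$. Then
\begin{equation}
s\geq d+1-\frac{\delta d}{1-\beta}.
\label{eq:beta}
\end{equation}
In particular, if $M$ has finite radius or uniformly bounded expected distortion, then
\begin{equation}
s\geq1+(1-\delta)d.
\label{eq:converse}
\end{equation}
\end{theorem}

See Appendix~\ref{pf:converse} for the proof.

Two supports share a whole number of reports. For small $s$, this integrality forces a protected pair that can be distinguished with certainty.

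\begin{corollary}\label{cor:disjoint}
Every $s$-sparse channel of finite radius on $\Z^d$ has a pair $(x,x')\in\mathcal R_1$ with
\begin{equation}
|S(x)\cap S(x')|\leq\frac{s(s-1)}{d}.
\end{equation}
Hence $\dmin=1$ whenever $s(s-1)<d$.
\end{corollary}

See Appendix~\ref{pf:disjoint} for the proof.

\section{Matching Design from Shifted Grids}\label{sec:design}

To match~\eqref{eq:converse}, each input should use a fraction $1-\delta$ of about $d$ locally available reports. Any two neighbors must then share a fraction $1-\delta$ of what they use. The blocks of a design have this intersection pattern.

An \emph{$(N,r,\lambda,\rho)$ family} is a finite nonempty list of $r$-element subsets of $\{0,\ldots,N-1\}$ with two properties. We call the subsets \emph{blocks} and the elements \emph{slots}. First, any two blocks, equal or not, share at least $\lambda$ slots. Second, each slot lies in at most a fraction $\rho$ of the blocks.

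Fix such a family and an integer $W\geq1$, and put $L=NW$. Slot $c$ owns the offsets $\Theta_c=\{cW,\ldots,cW+W-1\}$. Its \emph{load} at input $x$ is
\begin{equation}
n_c(x)=|\{i:L\text{ divides }x_i+\theta\text{ for some }\theta\in\Theta_c\}|.
\end{equation}
Let $B(x)$ be the first block that minimizes the total load of its slots. The channel draws $c$ uniformly from $B(x)$, draws $\theta$ uniformly from $\Theta_c$, and reports
\begin{equation}
y=L\left\lfloor\frac{x+\theta\one}{L}\right\rfloor-cW\one.
\label{eq:channel}
\end{equation}
Here $\one$ is the all-ones vector and the floor acts on each coordinate. A slot contributes at most one report more than its load, and the loads sum to $d$. The choice of a light block controls the support, while the block intersections control the defect.

\begin{proposition}\label{prop:channel}
The channel~\eqref{eq:channel} has radius $NW$ and at most $r+\rho d$ reports per input. If $W=1$, it has at most $r$ reports per input. For all $x,x'$,
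\begin{equation}
\Delta_0^M(x,x')\leq1-\frac\lambda r+\frac{\|x-x'\|_1}{rW}.
\label{eq:tv}
\end{equation}
\end{proposition}

See Appendix~\ref{pf:channel} for the proof.

The range enters only through the last term of~\eqref{eq:tv}. That term vanishes as $W$ grows, and the bound $r+\rho d$ does not depend on $W$. With $N=r=\lambda=\rho=1$ we obtain the \emph{one-slot channel}, which is the classical randomized rounding with a common threshold. It is $(d+1)$-sparse and has defect at most $dH/W$. To approach~\eqref{eq:converse}, we need $\rho$ close to $\lambda/r$ and $r$ much smaller than $d$. Affine maps over a prime field provide this.

\begin{theorem}\label{thm:main}
For all $d,H\geq1$, $\varepsilon\geq0$, and $\delta\in(0,1)$,
\begin{equation}
1+(1-\delta)d\leq\smin\leq\min\{d+1,\,(1-\delta)d+6d^{2/3}\}.
\label{eq:main}
\end{equation}
Moreover, for each $\eta>0$, defect at most $\delta$ is achievable with $(1-\delta+\eta)d+O(1)$ reports and radius $O(dH)$, where the constants depend only on $\delta$ and $\eta$.
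\end{theorem}

See Appendix~\ref{pf:main} for the proof.

The error term in~\eqref{eq:main} hides the behavior of supports smaller than $d^{2/3}$. Projective planes extend the law down to the scale of Corollary~\ref{cor:disjoint}.

\begin{corollary}\label{cor:floor}
If $s\leq d$ and $s/\sqrt d\to\infty$, then, uniformly in $\varepsilon$ and $H$,
\begin{equation}
1-\dmin=(1+o(1))\frac sd.
\end{equation}
\end{corollary}

See Appendix~\ref{pf:floor} for the proof.

At the two ends of this range, the additive cost $r$ matters, and it is better to prune the one-slot channel directly. A triangular pruning rule shows that the threshold in Corollary~\ref{cor:disjoint} is asymptotically correct within a factor $\sqrt2$.

\begin{theorem}\label{thm:threshold}
If $s(s+1)\geq2(d+1)$, then for every $\varepsilon$ and $H$ some $s$-sparse channel of finite radius on $\Z^d$ has defect at most $1-1/s$.
\end{theorem}

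See Appendix~\ref{pf:threshold} for the proof.

When $s$ is close to $d$, it suffices to keep the most likely reports.

\begin{proposition}\label{prop:top}
For $s\leq d+1$,
\begin{equation}
\frac{d+1-s}{d}\leq\dmin\leq\frac{d+1-s}{s}.
\end{equation}
In particular, the floor with $d$ reports is exactly $1/d$.
\end{proposition}

See Appendix~\ref{pf:top} for the proof.

\section{The Order $H/\delta$ Revisited}

For $d=1$, Theorem~\ref{thm:main} gives least support size two at every privacy level. The cost of stringent privacy therefore moves to the radius. To quantify it, define
\begin{equation}
G(n)=\sum_{j=0}^{n-1}e^{\varepsilon\min\{j,\,n-1-j\}}.
\end{equation}

\begin{theorem}\label{thm:line}
Let $d=1$, $s\geq2$, and $\delta\in(0,1)$. Let $n$ be the least positive integer with $\delta G(n)\geq1$, and put $m=\lceil s(n-1)/(s-1)\rceil$. The least radius $t^*$ of an $s$-sparse channel with defect at most $\delta$ satisfies
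\begin{equation}
\frac{(m-1)H}{2}\leq t^*\leq\frac{mH}{2}.
\label{eq:line}
\end{equation}
Thus $t^*=\lfloor m/2\rfloor$ when $H=1$. For fixed $s$, $H$, and $\varepsilon>0$,
\begin{equation}
t^*\sim\frac{s}{s-1}\cdot\frac H\varepsilon\ln\frac1\delta\qquad(\delta\downarrow0).
\label{eq:lineasym}
\end{equation}
\end{theorem}

See Appendix~\ref{pf:line} for the proof.

The line relation has a second natural extension to $\Z^d$, which protects the pairs with $1\leq\|x-x'\|_1\leq H$. Write $\widetilde\delta^{\min}_{s,d}$ and $\widetilde s^{\min}_d$ for the corresponding floor and least support size. Along a chain, this relation is the range-$H$ relation of the line. Proposition~\ref{prop:chain} forces the supports to change along some chain, much as a sliding window does.

\begin{theorem}\label{thm:l1}
Let $s\leq d$ and $h=\min\{H,s,d+1-s\}$. Then
\begin{equation}
e^{-\varepsilon s/h}\,\frac{h}{3s}\leq\widetilde\delta^{\min}_{s,d}(\varepsilon,H)\leq\frac hs.
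\label{eq:l1}
\end{equation}
If $\varepsilon=0$ and $h=1$, the floor is exactly $1/s$.
\end{theorem}

See Appendix~\ref{pf:l1} for the proof.

At $\varepsilon=0$, inverting these bounds recovers the order found in~\cite{zss}, now as a converse for all finite-radius channels in sufficiently high dimension.

\begin{corollary}\label{cor:l1}
Let $\varepsilon=0$. For $0<\delta<1/3$,
\begin{equation}
\min\left\{\frac{H}{3\delta},\frac{d+1}{2}\right\}\leq\widetilde s^{\min}_d\leq\min\left\{\left\lceil\frac H\delta\right\rceil,d+1\right\}.
\end{equation}
For $H=1$ and every $\delta\in(0,1)$, we have $\widetilde s^{\min}_d=\min\{\lceil1/\delta\rceil,d+1\}$.
\end{corollary}

See Appendix~\ref{pf:corl1} for the proof.

\section{Numerical Illustration}

Table~\ref{tab:line} compares the optimal randomized-response designs reported in~\cite{zss} with the channels of Theorem~\ref{thm:line}. At $\delta=0.45$, these channels pay for their sparsity with a larger radius. At $\delta=0.10$ and $\delta=0.05$, they improve both the support size and the radius.

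\begin{table}[t]
\centering
\caption{Support size and radius $(s,t)$ on the line for $\varepsilon=1$, $H=3$.}
\label{tab:line}
\begin{tabular}{c|c|c|c}
$\delta$ & Design of~\cite{zss} & Two reports & Three reports\\ \hline
$0.45$ & $(7,3)$ & $(2,6)$ & $(3,4)$\\
$0.30$ & $(9,4)$ & $(2,6)$ & $(3,4)$\\
$0.20$ & $(15,7)$ & $(2,9)$ & $(3,7)$\\
$0.10$ & $(29,14)$ & $(2,12)$ & $(3,9)$\\
$0.05$ & $(59,29)$ & $(2,15)$ & $(3,12)$
\end{tabular}
\end{table}

Table~\ref{tab:floor} combines Corollary~\ref{cor:disjoint}, Theorem~\ref{thm:threshold}, and Proposition~\ref{prop:top}. These results determine the floor completely for $d\leq3$. For planar location bins, two reports per input cannot achieve a defect below $1/2$, whereas three achieve any positive target.

\begin{table}[t]
\centering
\caption{The floor $\dmin$, or an interval containing it, for all $\varepsilon$ and $H$.}
\label{tab:floor}
\setlength{\tabcolsep}{4pt}
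\begin{tabular}{c|c|c|c|c|c}
$d$ & $s=1$ & $s=2$ & $s=3$ & $s=4$ & $s=5$\\ \hline
$1$ & $1$ & $0$ & $0$ & $0$ & $0$\\
$2$ & $1$ & $1/2$ & $0$ & $0$ & $0$\\
$3$ & $1$ & $1$ & $1/3$ & $0$ & $0$\\
$4$ & $1$ & $1$ & $[1/2,2/3]$ & $1/4$ & $0$\\
$5$ & $1$ & $1$ & $[3/5,2/3]$ & $[2/5,1/2]$ & $1/5$
\end{tabular}
\end{table}

For a larger example, index the slots and blocks by the nonzero vectors of $\F_2^7$, with $B_u=\{c:\langle u,c\rangle=1\}$. This is a $(127,64,32,64/127)$ family. In dimension $d=10^4$, the least $s$ with floor at most $1/2$ therefore lies between $5001$ and $5103$. By~\eqref{eq:additive}, additive noise with defect $1/2$ needs more than $3^{d}/2$ reports.

\section{Design Implications and Scope}

Radius and support size coincide up to a factor two for a window channel, but they are separate resources in general. Under the maximum-norm relation, $H$ and $\varepsilon$ have no first-order effect on the least support size. The sparse channels above achieve this by using a fixed public set of reports. They give up translation invariance, and the true input is usually not a possible report, so they do not contradict the converse in~\cite{zss}.

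The bound~\eqref{eq:beta} uses only the inputs in $\{0,\ldots,2t+3\}^d$, so it also applies to bounded alphabets containing that box. It concerns the largest support of a channel whose input is the lattice point. It does not bound the expected number of random bits, and it does not cover mechanisms that inspect an underlying dataset. The question on random bits at large $\varepsilon$ raised in~\cite{gkkm} is therefore not answered here.

Several gaps remain. The floors are infima over the radius, and we do not claim that our radii are optimal for $d\geq2$. We have not determined the second-order term in~\eqref{eq:main}, or the constant between $1$ and $\sqrt2$ in the threshold. For the $\ell_1$ relation, the bounds~\eqref{eq:l1} match up to a constant only when $\varepsilon s/h$ is bounded.

\section{Conclusion}

Among finite-radius channels on $\Z^d$ with a maximum-norm privacy range, the least support size is $(1-\delta)d+O(d^{2/3})$, and any nontrivial guarantee needs order $\sqrt d$ reports. On the line, the $H/\delta$ reports of randomized response can be reduced to two. The order $H/\delta$ is unavoidable for the $\ell_1$ range at $\varepsilon=0$, small $\delta$, and high dimension.

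\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{pf:chain}

We use two classical facts. The convex hulls of the chains in the box triangulate $[0,n]^k$~\cite{kuhn}. Lebesgue's covering theorem states that if finitely many closed sets cover $[0,n]^k$ and none meets two opposite facets, then $k+1$ of them have a common point~\cite{lebesgue}.

Only finitely many labels $y$ occur. For each one, let $a_y:[0,n]^k\to[0,1]$ be affine on every simplex, with $a_y(x)=1$ at lattice points where $y\in T(x)$ and $a_y(x)=0$ at the others. These functions are continuous, and $1\leq\sum_ya_y(z)\leq s$ for all $z$. The closed sets
\begin{equation}
C_y=\{z:a_y(z)=\max_{y'}a_{y'}(z)\}
\end{equation}
cover the cube, and $a_y>0$ on $C_y$.

A point on a facet gives positive barycentric weight only to vertices on that facet. Hence, if $C_y$ meets a facet, then $y\in T(x)$ for a lattice point $x$ on it. By hypothesis, no $C_y$ meets two opposite facets.

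Some point $z$ therefore lies in $k+1$ of the sets, so that $(k+1)\max_ya_y(z)\leq s$. Take the chain of a simplex containing $z$, and let $w$ be the barycentric coordinates of $z$. Then $a(y)=a_y(z)$, which gives~\eqref{eq:balanced}.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{pf:converse}

Put $T(x)=\{y\in S(x):\|y-x\|_\infty\leq t+1\}$. These sets are nonempty because $\beta<1$, and they satisfy the hypothesis of Proposition~\ref{prop:chain} with $k=d$ and $n=2t+3$. In the resulting chain, choose $i$ with $w_i\geq1/(d+1)$. Write $P=M(\cdot\mid x_i)$ and
\begin{equation}
A=\{y\in S(x_i):\|y-x_i\|_\infty\leq t\},
\end{equation}
and let $\alpha=P(A)\geq1-\beta$.

Since $\|x_i-x_j\|_\infty\leq1$, we have $A\cap T(x_j)=A\cap S(x_j)$. This set has $P$-mass $\alpha$ for $j=i$. For $j\neq i$, the leakage bound gives it mass at least $\alpha-\delta$. Thus
\begin{align}
\frac{\alpha s}{d+1}&\geq\sum_{y\in A}P(y)a(y)=\sum_jw_jP(A\cap T(x_j))\nonumber\\
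&\geq\alpha-\delta(1-w_i)\geq\alpha-\frac{\delta d}{d+1}.
\end{align}
Multiplying by $(d+1)/\alpha$ proves~\eqref{eq:beta}. A finite radius allows $\beta=0$. If the expected distortion is uniformly bounded, Markov's inequality allows $\beta\to0$ as $t\to\infty$. Both cases give~\eqref{eq:converse}.

\subsection{Proof of Corollary~\ref{cor:disjoint}}\label{pf:disjoint}

Replace each row by the uniform distribution on its support. The leakage of the pair $(x,x')$ becomes $1-|S(x)\cap S(x')|/|S(x)|$. This takes finitely many values, so its maximum $\delta'$ over $\mathcal R_1$ is attained. Theorem~\ref{thm:converse} gives $1-\delta'\leq(s-1)/d$. A maximizing pair thus satisfies
\begin{equation}
|S(x)\cap S(x')|=(1-\delta')|S(x)|\leq s(s-1)/d.
\end{equation}
If the right side is below one, the two supports are disjoint and the original channel has defect one.

\subsection{Proof of Proposition~\ref{prop:channel}}\label{pf:channel}

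Write $Q_\theta(x)=\lfloor(x+\theta\one)/L\rfloor$. Each coordinate of $x+\theta\one-LQ_\theta(x)$ lies in $[0,L-1]$, and $0\leq\theta-cW\leq W-1$. Each coordinate of $x-y$ therefore lies in $[-(W-1),L-1]$, which proves the radius bound.

We have $Q_\theta(x)\neq Q_{\theta-1}(x)$ only if $L$ divides $x_i+\theta$ for some $i$. Slot $c$ thus produces at most $1+n_c(x)$ reports, and exactly one if $W=1$. For each $i$, exactly one $\theta\in\{0,\ldots,L-1\}$ makes $x_i+\theta$ divisible by $L$. Hence $\sum_cn_c(x)=d$. The total load of a uniformly chosen block has mean at most $\rho d$, so the load of $B(x)$ is at most $\rho d$. This proves both support bounds.

Call an offset $\theta\in\{0,\ldots,L-1\}$ bad if $Q_\theta(x)\neq Q_\theta(x')$. The $i$th coordinates differ for at most $|x_i-x_i'|$ offsets, so at most $\|x-x'\|_1$ offsets are bad. Under either input, $\theta$ is uniform on a set of $rW$ offsets, and the two sets share at least $\lambda W$ offsets. An offset determines its slot. Hence a shared offset that is not bad produces the same report under both inputs, and
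\begin{equation}
\sum_y\min\{M(y\mid x),M(y\mid x')\}\geq\frac{\lambda W-\|x-x'\|_1}{rW}.
\end{equation}
Now~\eqref{eq:sandwich} gives~\eqref{eq:tv}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The lower bound follows from Theorem~\ref{thm:converse} and~\eqref{eq:sandwich}. The one-slot channel with $W\geq dH/\delta$ gives the upper bound $d+1$.

For the other upper bound, let $p$ be a prime and put $m=\lfloor(1-\delta)(p-1)\rfloor+2$. Since $0<\delta<1$, we have $2\leq m\leq p$. Fix $I\subseteq\F_p$ with $|I|=m$. The slots are the pairs $(a,b)\in\F_p^2$ with $a\neq0$, and the blocks are
\begin{equation}
B_u=\{(a,b):au+b\in I\},\qquad u\in\F_p.
\end{equation}
Each block has $r=m(p-1)$ slots. Each slot lies in exactly $m$ of the $p$ blocks, so $\rho=m/p$. For $u\neq u'$, the map $(a,b)\mapsto(au+b,au'+b)$ is a bijection from the slots to the ordered pairs of distinct field elements. We may therefore take $\lambda=m(m-1)$, and
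\begin{equation}
\sigma:=\frac\lambda r-(1-\delta)=\frac{m-1}{p-1}-(1-\delta)>0.
\end{equation}

Protected pairs have $\|x-x'\|_1\leq dH$. With $W=\lceil dH/(r\sigma)\rceil$, Proposition~\ref{prop:channel} gives defect at most $\delta$ and support size at most
\begin{equation}
r+\rho d\leq p^2+(1-\delta)d+\frac{2d}{p}.
\end{equation}
Bertrand's postulate supplies a prime with $d^{1/3}\leq p\leq2d^{1/3}$, which proves~\eqref{eq:main}. For the last claim, take the least prime $p\geq2/\eta$. Then $N$, $r$, and $\sigma$ depend only on $\delta$ and $\eta$, so the radius $NW$ is $O(dH)$.

\subsection{Proof of Corollary~\ref{cor:floor}}\label{pf:floor}

Theorem~\ref{thm:converse} gives $1-\dmin\leq(s-1)/d$. The hypotheses force $d\to\infty$. For the reverse inequality we split into two cases.

If $s\geq d^{5/6}$, apply Theorem~\ref{thm:main} with $1-\delta=(s-6d^{2/3})/d$, which lies in $(0,1)$ for large $d$. This gives $1-\dmin\geq(1-o(1))s/d$.

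If $s<d^{5/6}$, then $d/s\to\infty$. Fix $\eta>0$. By the prime number theorem, there is eventually a prime $q$ with
\begin{equation}
(1+\eta)d/s\leq q\leq(1+2\eta)d/s.
\end{equation}
The lines of the projective plane over $\F_q$ form a family with $r=q+1$, $\lambda=1$, and $\rho=(q+1)/(q^2+q+1)<1/q$. Its channel has at most $q+1+s/(1+\eta)$ reports. This is eventually at most $s$, because $q=O(d/s)=o(s)$. Letting $W\to\infty$ in~\eqref{eq:tv} gives
\begin{equation}
1-\dmin\geq\frac1{q+1}\geq\frac{1-o(1)}{1+2\eta}\cdot\frac sd.
\end{equation}
Finally let $\eta\downarrow0$. None of these estimates depends on $\varepsilon$ or $H$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}

Let $K$ be the one-slot channel, with $W$ so large that $\eta=dH/W<1/(2d+2)$. On a protected pair, the two probabilities of any report differ by at most $\eta$.

The reports of $K$ have the form $WQ$ with $Q\in\Z^d$. Give such a report the color $\sum_iQ_i$ modulo $d+1$. As $\theta$ runs from $0$ to $W-1$, each coordinate of $Q_\theta(x)$ is nondecreasing and rises by at most one in total. The reports of one input therefore have distinct colors.

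Since $1+\cdots+s\geq d+1$, the colors can be split into classes $1,\ldots,s$, possibly empty, with at most $b$ colors in class $b$. Let $b(x)$ be the class of a most likely report under $K(\cdot\mid x)$. Form $T(x)$ from all possible reports of $x$ in class $b(x)$. Add one most likely report from each later class that contains a possible report. Then
\begin{equation}
1\leq|T(x)|\leq b(x)+(s-b(x))=s.
\end{equation}
Let $M(\cdot\mid x)$ be uniform on $T(x)$. This channel has radius $W$.

Take a protected pair, ordered so that $b(x)\leq b(x')=:b$. Some report in class $b$ has $K$-probability at least $1/(d+1)$ under $x'$, and hence at least $1/(d+1)-\eta$ under $x$. Whether $b(x)=b$ or $b(x)<b$, the set $T(x)$ contains a report $y$ that is most likely within class $b$ under $x$. It follows that
\begin{equation}
K(y\mid x')\geq K(y\mid x)-\eta\geq\frac1{d+1}-2\eta>0.
\end{equation}
The set $T(x')$ contains every possible report of $x'$ in class $b$, so $y\in T(x')$. Both rows of $M$ give $y$ probability at least $1/s$. By~\eqref{eq:sandwich}, the ordered defect is at most $1-1/s$ in both directions.

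\subsection{Proof of Proposition~\ref{prop:top}}\label{pf:top}

The lower bound is~\eqref{eq:converse}. For the upper bound, condition each row of the one-slot channel on its $s$ most likely reports, keeping all of them if there are fewer.

Let $P$ and $P'$ be the original rows of a protected pair. Their total variation is at most $\eta=dH/W$. Let $A$ and $A'$ be the retained sets, and put $Z=P(A)$ and $Z'=P'(A')$. By symmetry assume $Z\geq Z'$. Each row has at most $d+1$ reports, so $Z'\geq s/(d+1)$. The pointwise minimum of the conditioned rows has total mass at least
\begin{align}
\frac1Z\sum_{y\in A\cap A'}\min\{P(y),P'(y)\}
&\geq\frac{1-\eta-(1-Z)-(1-Z')}{Z}\nonumber\\
&=1-\frac{1-Z'+\eta}{Z}.
\end{align}
Their total variation is thus at most $(d+1-s+(d+1)\eta)/s$. Let $W\to\infty$.

\subsection{Proof of Theorem~\ref{thm:line}}\label{pf:line}

Put $\gamma=e^\varepsilon$. Since $G(1)=1$ and $\delta<1$, we have $n\geq2$.

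\emph{Construction.} Let $J\in\{0,\ldots,n-1\}$ take the value $j$ with probability $\gamma^{\min\{j,n-1-j\}}/G(n)$. Against a unit shift in either direction, this law has leakage $1/G(n)\leq\delta$ and likelihood ratio at most $\gamma$ on the overlap. Let $\Lambda=m-n+1$. The definition of $m$ gives $s\Lambda\geq m$, so $\Lambda\geq1$. On input $x$, compute
\begin{equation}
z=\lfloor x/H\rfloor,\qquad b=\lfloor(z+J)/\Lambda\rfloor.
\end{equation}
Protected inputs have values of $z$ differing by at most one, so releasing any function of $b$ has defect at most $\delta$.

The value $b$ is possible exactly when $b\Lambda-n+1\leq z\leq b\Lambda+\Lambda-1$. For fixed $z$, this confines $b\Lambda$ to $m\leq s\Lambda$ consecutive integers, so at most $s$ values of $b$ occur. For fixed $b$, it confines $x$ to $mH$ consecutive integers. Reporting a middle integer of that interval gives radius $\lfloor mH/2\rfloor$.

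\emph{Converse.} Let $M$ be $s$-sparse with radius $t$ and defect at most $\delta$. Write $P_i=M(\cdot\mid iH)$ and $S_i=S(iH)$.

We claim that any $n$ consecutive sets $S_i$ have a common report. Suppose not, and shift the indices so that $S_0\cap\cdots\cap S_{n-1}=\emptyset$. Let $E_j=S_0\cap\cdots\cap S_j$ and $p_j=P_j(E_j)$. Then $p_0=1$, $p_{n-1}=0$, and $P_{j+1}(E_j)=p_{j+1}$. Privacy applied to $E_j$ and to its complement gives
\begin{equation}
p_j\leq\gamma p_{j+1}+\delta,\qquad1-p_{j+1}\leq\gamma(1-p_j)+\delta.
\end{equation}
Iterating from the two ends to $v=\lfloor(n-1)/2\rfloor$ yields
\begin{align}
1=(1-p_v)+p_v&\leq\delta\sum_{l=0}^{v-1}\gamma^l+\delta\sum_{l=0}^{n-2-v}\gamma^l\nonumber\\
&=\delta G(n-1).
\end{align}
This contradicts the choice of $n$ and proves the claim.

A \emph{run} is a report $y$ together with a maximal interval of indices $i$ on which $y\in S_i$. The radius limits every run to at most $k=\lfloor2t/H\rfloor+1$ indices. By the claim, every window of $n$ consecutive indices lies in a run, so $k\geq n$. A run of length $l\leq k$ contains
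\begin{equation}
\pos{l-n+1}\leq l\,\frac{k-n+1}{k}
\end{equation}
windows. The runs containing the windows that start in $\{1,\ldots,R\}$ lie in $\{-k,\ldots,R+k\}$. Each index belongs to at most $s$ runs, so
\begin{equation}
R\leq s(R+2k+1)\frac{k-n+1}{k}.
\end{equation}
Letting $R\to\infty$ gives $(s-1)k\geq s(n-1)$. Thus $k\geq m$ and $2t\geq(m-1)H$, which completes~\eqref{eq:line}.

For $H=1$, the only integer allowed by~\eqref{eq:line} is $\lfloor m/2\rfloor$. For fixed $\varepsilon>0$, we have $\ln G(n)=\varepsilon n/2+O(1)$. Hence $n\sim(2/\varepsilon)\ln(1/\delta)$, and~\eqref{eq:lineasym} follows.

\subsection{Proof of Theorem~\ref{thm:l1}}\label{pf:l1}

Apply Proposition~\ref{prop:channel} with $W=1$ and a single block containing all $N=s$ slots. The channel is $s$-sparse and has defect at most $H/s$ on the $\ell_1$ relation. That relation is contained in $\mathcal R_H$, so Proposition~\ref{prop:top} also bounds the floor by $(d+1-s)/s$. The floor never exceeds one. Together these give the upper bound $h/s$.

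For the lower bound, let $M$ be $s$-sparse with radius $t$ and defect $\delta$ on the $\ell_1$ relation. Put $\gamma=e^\varepsilon$ and $k=s+h-1\leq d$. Restrict the inputs to $\Z^k\times\{0\}^{d-k}$, and apply Proposition~\ref{prop:chain} with $T(x)=S(x)$ and $n=2t+1$. For every report $y$,
\begin{equation}
\sum_{j:\,y\notin S(x_j)}w_j\geq\frac{h}{s+h}.
\label{eq:absent}
\end{equation}
Let $g=\lfloor k/h\rfloor$, so that $0\leq g-1\leq(s-1)/h$. For $1\leq b\leq g$, put $P_b=M(\cdot\mid x_{bh})$, and define
\begin{equation}
u(y)=\min_{1\leq b\leq g}\gamma^{b-1}P_b(y),\qquad U=\sum_yu(y).
\end{equation}
Telescoping up to a minimizing index gives
\begin{equation}
P_1(y)-u(y)\leq\sum_{b=1}^{g-1}\gamma^{b-1}\pos{P_b(y)-\gamma P_{b+1}(y)}.
\end{equation}
Consecutive points $x_{bh}$ are at $\ell_1$ distance $h\leq H$. Summing over $y$ therefore gives $U\geq1-(g-1)\gamma^{g-1}\delta$.

Every $x_j$ is within $\ell_1$ distance $h$ of some $x_{bh}$. The leakage bound for that pair gives $\sum_{y\notin S(x_j)}u(y)\leq\gamma^{g-1}\delta$. Averaging with the weights $w_j$ and using~\eqref{eq:absent}, we obtain $Uh/(s+h)\leq\gamma^{g-1}\delta$. The two bounds on $U$, with $h\leq s$, imply
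\begin{equation}
1\leq\gamma^{g-1}\delta\left(\frac{s+h}{h}+g-1\right)\leq e^{\varepsilon s/h}\,\delta\,\frac{3s}{h}.
\end{equation}
This proves~\eqref{eq:l1}.

Now let $\varepsilon=0$ and $h=1$. The chain has $s$ steps, and by~\eqref{eq:absent} no report is possible at all of its points. Hence
\begin{equation}
M(y\mid x_0)\leq\sum_{j=0}^{s-1}\pos{M(y\mid x_j)-M(y\mid x_{j+1})}
\end{equation}
for every $y$. Summing over $y$ gives $1\leq s\delta$.

\subsection{Proof of Corollary~\ref{cor:l1}}\label{pf:corl1}

The single-block channel of Appendix~\ref{pf:l1} meets the target with $\lceil H/\delta\rceil$ reports, and the one-slot channel meets it with $d+1$. This proves the upper bounds for every $\delta\in(0,1)$.

Suppose that a channel with $s\leq d$ reports meets the target. If $\delta<1/3$, Theorem~\ref{thm:l1} gives $h\leq3\delta s<s$. Either $h=H$, and then $s\geq H/(3\delta)$, or $h=d+1-s$, and then $s>(d+1)/2$. If $H=1$, then $h=1$, and the exact floor gives $s\geq1/\delta$ for every $\delta$.

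\begin{thebibliography}{99}

\bibitem{zss} A. Zamani, P. Sadeghi, and M. Skoglund, ``Exact privacy--distortion design of support-constrained randomized response,'' arXiv:2610.15972, 2026.

\bibitem{zdss} A. Zamani, S. Daei, P. Sadeghi, and M. Skoglund, ``Sparse discrete Laplace and Gaussian mechanisms under local differential privacy,'' arXiv:2605.09561, 2026.

\bibitem{zsskernel} A. Zamani, P. Sadeghi, and M. Skoglund, ``Sparse kernel mechanisms for locally differentially private discrete channels,'' arXiv:2610.07993, 2026.

\bibitem{zsslearn} A. Zamani, P. Sadeghi, and M. Skoglund, ``Support-constrained local randomizers for robust private distribution learning,'' arXiv:2611.30812, 2026.

\bibitem{geng} Q. Geng, W. Ding, R. Guo, and S. Kumar, ``Tight analysis of privacy and utility tradeoff in approximate differential privacy,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{desfontaines} D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, ``Differentially private partition selection,'' \emph{Proc. Privacy Enhancing Technologies}, 2022.

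\bibitem{awan} J. Awan and A. Ramasethu, ``Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance,'' arXiv:2308.08343, 2023.

\bibitem{hoza} W. M. Hoza and A. R. Klivans, ``Preserving randomness for adaptive algorithms,'' in \emph{Proc. APPROX/RANDOM}, 2018.

\bibitem{vanderwoude} J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran, ``Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma,'' arXiv:2304.04837, 2023.

\bibitem{csv} C. L. Canonne, F. E. Su, and S. P. Vadhan, ``The randomness complexity of differential privacy,'' in \emph{Proc. ITCS}, 2025.

\bibitem{ghentiyala} S. Ghentiyala, ``Efficient derandomization of differentially private counting queries,'' arXiv:2510.16959, 2025.

\bibitem{kalinin} N. P. Kalinin and R. Pagh, ``Dithered Gaussian mechanism for randomness-efficient differential privacy,'' arXiv:2607.06320, 2026.

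\bibitem{gkkm} S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi, ``Overcoming the randomness-utility trade-off in answering differentially private linear queries,'' arXiv:2609.02880, 2026.

\bibitem{cmy} Z. Chase, S. Moran, and A. Yehudayoff, ``Stability and replicability in learning,'' in \emph{Proc. FOCS}, 2023.

\bibitem{dixon} P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, ``List and certificate complexities in replicable learning,'' arXiv:2304.02240, 2023.

\bibitem{maekawa} M. Maekawa, ``A $\sqrt N$ algorithm for mutual exclusion in decentralized systems,'' \emph{ACM Trans. Comput. Syst.}, vol.~3, 1985.

\bibitem{naor} M. Naor and A. Wool, ``The load, capacity, and availability of quorum systems,'' \emph{SIAM J. Comput.}, vol.~27, 1998.

\bibitem{lovasz} L. Lov\'asz, ``Coverings and colorings of hypergraphs,'' in \emph{Proc. 4th Southeastern Conf. Combinatorics, Graph Theory, and Computing}, 1973.

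\bibitem{peleg} D. Peleg and A. Wool, ``Crumbling walls: A class of practical and efficient quorum systems,'' \emph{Distrib. Comput.}, vol.~10, 1997.

\bibitem{paterson} M. B. Paterson and D. R. Stinson, ``An introduction to local differential privacy protocols using block designs,'' arXiv:2602.02744, 2026.

\bibitem{kuhn} H. W. Kuhn, ``Some combinatorial lemmas in topology,'' \emph{IBM J. Res. Develop.}, vol.~4, 1960.

\bibitem{lebesgue} H. Lebesgue, ``Sur les correspondances entre les points de deux espaces,'' \emph{Fund. Math.}, vol.~2, 1921.

\end{thebibliography}

\end{document}
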